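\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Belief Concentration in Cooperative Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that learn a parameter by averaging their beliefs geometrically and applying Bayes' rule to private data. Nedi\'c, Olshevsky and Uribe gave a non-asymptotic exponential bound for the concentration of these beliefs over a compact set of hypotheses. We give an elementary, self-contained proof of their theorem, with the stated constants and simultaneously for all agents. With two or more agents, the argument needs no tests, coverings or spectral estimates, and yields a bound on arbitrary parameter spaces. As in the original proof, the probability refers to a given time. An example shows that the assumptions do not allow a bound that holds at all times simultaneously.
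\end{abstract}

\section{Introduction}

When data are spread over a network, each agent sees only its own observations and the messages of its neighbors, so it cannot form the full posterior. Non-Bayesian learning rules \cite{jad12} instead alternate a local Bayes update with an averaging of beliefs. For geometric averaging over finitely many hypotheses, exponential rates were obtained in \cite{sha16,ned17fast,lal18}.

Nedi\'c, Olshevsky and Uribe extended these rates to compact sets of hypotheses in their main result, \cite[Theorem~2]{nou}. (A journal version is \cite{uon}; our comparisons refer to the text of \cite{nou}.) Their proof adapts the testing method of Le Cam \cite{lecam73} and Birg\'e \cite{bir15}. It covers the wrong hypotheses by small balls and tests each one against a small ball around the truth. This requires bounded densities, a mixing estimate for the network, and an extension of Le Cam's inequality for convex hulls \cite{lecam86} to measures that are not probabilities. A change of measure then returns to the true distribution. Later, Wu and Uribe \cite{wu} viewed the beliefs as generalized posteriors and obtained consistency, asymptotic normality and contraction rates under conditions of Kullback--Leibler type.

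We start from an observation of Walker and Hjort \cite{wh01}, developed by Bhattacharya, Pati and Yang \cite{bpy}: if the likelihood is raised to a fractional power, the numerator of the posterior can be bounded by Fubini's theorem, without tests. Geometric averaging produces such powers, as noted in \cite{wu}. These results do not imply the theorem of \cite{nou}, because they bound the denominator by the prior mass of Kullback--Leibler neighborhoods. The assumptions of \cite{nou} only provide mass on Hellinger balls, and allow the divergence to be infinite at almost every hypothesis.

Our contribution is a direct argument under the Hellinger assumption. We factor the full likelihood into the part an agent has received and the remainder. The Cauchy--Schwarz inequality then removes the denominator and leaves an integral of a product over independent observations. The network enters through one telescoping sum. For two or more agents this gives Theorem~\ref{thm:net}, which needs no compactness, and the theorem of \cite{nou} follows by substituting constants. A lone agent computes the ordinary posterior, and there we finish with a short argument of Walker \cite{wal04}. All steps are proved in full.

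Section~\ref{sec:setup} describes the model. Section~\ref{sec:rates} proves the concentration results and then discusses uniformity in time. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{\textit{Notation}}: Superscripts $i,j$ refer to agents and subscripts $k,t$ to times. An integral with no measure indicated is over all observations up to time $k$, with respect to the product of the dominating measures. The corresponding $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $0^0=1$.

\section{Problem Setup}\label{sec:setup}

Each of $n$ agents has a family $\{P^i_\theta:\theta\in\Theta\}$ with densities $p^i_\theta(x)$, jointly measurable in $(\theta,x)$, with respect to a $\sigma$-finite measure. At time $t$, agent $i$ observes $X^i_t\sim P^i_{\theta^*}$, where $\theta^*\in\Theta$ is the true parameter. The observations are independent across agents and times. The agents start from a common prior $\mu_0$ and use a stochastic matrix $A=(a_{ij})$ to update their beliefs by
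\begin{equation}\label{eq:update}
\frac{d\mu^i_{k+1}}{d\mu_0}(\theta)\ \propto\ p^i_\theta(x^i_{k+1})\prod_{j=1}^n\Big(\frac{d\mu^j_k}{d\mu_0}(\theta)\Big)^{a_{ij}}.
\end{equation}

Fix a time $k$ and index the observations by $e=(t,j)$, with $1\le t\le k$ and $1\le j\le n$. Let $w^i_e=[A^{k-t}]_{ij}\in[0,1]$, and define
\[
q^i_\theta=\prod_e p^j_\theta(x^j_t)^{w^i_e},\qquad
\tilde q^i_\theta=\prod_e p^j_\theta(x^j_t)^{1-w^i_e},\qquad
\bp_\theta=q^i_\theta\,\tilde q^i_\theta=\prod_e p^j_\theta(x^j_t).
\]
Induction on Eq.~\eqref{eq:update} gives\footnote{The normalizing constants are finite almost everywhere: a geometric mean of probability densities has mass at most one, so the normalizer in Eq.~\eqref{eq:update} is integrable in $x^i_{k+1}$. If the denominator in Eq.~\eqref{eq:belief} is zero, the belief is undefined, and we count this as a failure by giving mass one to the set of wrong hypotheses under consideration.}
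\begin{equation}\label{eq:belief}
\mu^i_k(B)=\int_B q^i_\theta\,d\mu_0(\theta)\Big/\int_\Theta q^i_\theta\,d\mu_0(\theta).
\end{equation}

\section{Belief Concentration Rates}\label{sec:rates}

After two background subsections, we prove a bound for networks of two or more agents and then deduce the result for compact sets.

\subsection{Background: Hellinger Balls}

For distributions $P,Q$ with densities $p,q$ with respect to $\lambda$, the Hellinger affinity and distance are given by $\rho(P,Q)=\int\sqrt{pq}\,d\lambda$ and $h^2(P,Q)=1-\rho(P,Q)$. Following \cite{nou}, let
\[
\bar h(\theta,\theta')=\Big(\frac1n\sum_{j=1}^n h^2(P^j_\theta,P^j_{\theta'})\Big)^{1/2},
\qquad \B_r=\{\theta\in\Theta:\bar h(\theta,\theta^*)\le r\}.
\]
Both $h$ and $\bar h$ are scaled $L^2$ distances between square roots of densities, so they satisfy the triangle inequality.

\subsection{Background: The Network and Its Weights}

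\begin{assumption}\label{as:graph}
The matrix $A$ is doubly stochastic with a positive diagonal. Its positive off-diagonal entries correspond to the edges of a connected undirected graph.
\end{assumption}

Let $\eta$ be the smallest positive entry of $A$. The next lemma bounds the total disagreement of the agents about the weights, a quantity of the kind studied in \cite{cha11}. Tracking sums of sorted entries is a known device for Markov chains \cite{ls90} and consensus \cite{ht13}.

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{as:graph} hold. Then, for every $j$,
\[
\sum_{t\ge0}\Big(\max_i[A^t]_{ij}-\min_i[A^t]_{ij}\Big)\le\frac{n-1}{2\eta}.
\]
\end{lemma}

\begin{proof}
For a vector $v$ with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$ and $1\le m<n$, let $T_m(v)=v_{(1)}+\dots+v_{(m)}$. Let $I$ and $J$ index the $m$ largest entries of $Av$ and $v$, respectively. The numbers $c_l=\sum_{i\in I}a_{il}$ lie in $[0,1]$ and sum to $m$, so
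\[
T_m(v)-T_m(Av)=\sum_{l\in J}(1-c_l)v_l-\sum_{l\notin J}c_lv_l
\ \ge\ (v_{(m)}-v_{(m+1)})\sum_{i\in I,\ l\notin J}a_{il}.
\]
The last sum is at least $\eta$: it contains a diagonal entry if $I\ne J$, and the weight of an edge leaving $I$ if $I=J$.

Apply this to the $j$-th columns of $A^0,A^1,\dots$. Along this sequence $T_m$ starts at $1$ and stays at least $m/n$, so the $m$-th gaps add up to at most $(1-m/n)/\eta$. Summing over $m$ proves the claim.
\end{proof}

\subsection{Concentration for Two or More Agents}

Our first step removes the denominator from Eq.~\eqref{eq:belief}. It holds for every $n\ge1$. Part (a) is a variant of \cite[Lemma~3]{bir15}.

\begin{lemma}\label{lem:cs}
Suppose $\mu_0(\B_R)>0$. Let $\nu$ be $\mu_0$ conditioned on $\B_R$, and let $\psi=\int\sqrt{\bp_\theta}\,d\nu(\theta)$. Then
\begin{itemize}
\item[(a)] $\|\psi-\sqrt{\bp_{\theta^*}}\|^2\le2nkR^2$;
\item[(b)] $\displaystyle \mu_0(\B_R)\,\psi^2\,\mu^i_k(\B_r^c)\le\int_{\B_r^c}\int_{\B_R} q^i_\theta\,\tilde q^i_{\theta'}\,d\nu(\theta')\,d\mu_0(\theta)$ for all $i$ and $r$.
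\end{itemize}
\end{lemma}

\begin{proof}
For $\theta\in\B_R$,
\[
\|\sqrt{\bp_\theta}-\sqrt{\bp_{\theta^*}}\|^2=2-2\prod_{j=1}^n\big(1-h^2(P^j_\theta,P^j_{\theta^*})\big)^k\le2nkR^2,
\]
and (a) follows by Jensen's inequality. For (b), multiply the two inequalities
\[
\psi^2\le\int q^i_{\theta'}\,d\nu\int\tilde q^i_{\theta'}\,d\nu,
\qquad
\mu_0(\B_R)\,\mu^i_k(\B_r^c)\le\int_{\B_r^c}q^i_\theta\,d\mu_0\Big/\int q^i_{\theta'}\,d\nu .
\]
The first is Cauchy--Schwarz and the second follows from Eq.~\eqref{eq:belief}. If $\int q^i_{\theta'}\,d\nu=0$, then $\psi=0$ and (b) is trivial.
\end{proof}

Next we integrate the product that appears in (b) over the observations.

\begin{lemma}\label{lem:int}
Let Assumption~\ref{as:graph} hold, with $n\ge2$ and $k\ge2n^2/\eta$. Then, for all $\theta,\theta'\in\Theta$,
\[
\int\max_i\,q^i_\theta\,\tilde q^i_{\theta'}\le16\exp\Big(-\frac k2\,\bar h^2(\theta,\theta')\Big).
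\]
\end{lemma}

\begin{proof}
Let $z=k\bar h^2(\theta,\theta')$ and $h_e=h(P^j_\theta,P^j_{\theta'})$. Since $\sum_iw^i_e=1$, we have $\min_iw^i_e\le1/n\le\max_iw^i_e$. Lemma~\ref{lem:mix} and $(n-1)/(2\eta)\le k/(4n)$ therefore give
\begin{equation}\label{eq:weights}
\sum_eh_e^2\min_iw^i_e\ge\frac{3z}4,\qquad \sum_eh_e^2\max_iw^i_e\le\frac{5z}4.
\end{equation}
By the weighted arithmetic--geometric mean inequality, $q^i_\theta\tilde q^i_{\theta'}\le G_i^2$, where
\[
G_i=\prod_e\Big(w^i_e\sqrt{p^j_\theta(x^j_t)}+(1-w^i_e)\sqrt{p^j_{\theta'}(x^j_t)}\Big).
\]
Each factor depends on its own observation, so $\|G_i\|^2=\prod_eb^i_e$ with $b^i_e=1-2w^i_e(1-w^i_e)h_e^2\ge1/2$. As $n\ge2$, both $w^i_e$ and $1-w^i_e$ are at least $\min_{i'}w^{i'}_e$, and one of them is at least $1/2$. Hence, by Eq.~\eqref{eq:weights},
\begin{equation}\label{eq:one}
\|G_i\|^2\le\exp(-3z/4).
\end{equation}
This proves the bound for any one agent.

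To pass to the maximum, project $G_i$ on the unit vector $f=\sqrt{\bp_{\theta'}}$. The coefficient is $c_i=\langle G_i,f\rangle=\prod_e(1-w^i_eh_e^2)$, and its factors satisfy
\[
b^i_e\ \ge\ (1-w^i_eh_e^2)^2\ \ge\ b^i_e-2(w^i_eh_e)^2\ \ge\ b^i_e\big(1-4(w^i_eh_e)^2\big).
\]
Since $\prod(1-y_e)\ge1-\sum y_e$ for $y_e\in[0,1]$, it follows that
\[
\|G_i-c_if\|^2=\|G_i\|^2-c_i^2\le4\|G_i\|^2\sum_e(w^i_eh_e)^2.
\]
Now use $\sum_i(w^i_e)^2\le\max_iw^i_e$ and Eqs.~\eqref{eq:weights} and \eqref{eq:one} to get
\[
\int\max_iG_i^2\le2\max_ic_i^2+2\sum_i\|G_i-c_if\|^2\le2(1+5z)\exp(-3z/4).
\]
Finally, the maximum of $(1+5z)\exp(-z/4)$ is $20\exp(-19/20)<8$.
\end{proof}

The two lemmas combine into a concentration bound on an arbitrary measurable parameter space.

\begin{theorem}\label{thm:net}
Let Assumption~\ref{as:graph} hold, with $n\ge2$ and $k\ge2n^2/\eta$. If $0\le R\le r$ and $\mu_0(\B_R)>0$, then for every $\varepsilon>0$,
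\[
\Prob\Big(\max_i\mu^i_k(\B_r^c)>\varepsilon\Big)\le4nkR^2+\frac{32\exp(-k(r-R)^2/2)}{\varepsilon\,\mu_0(\B_R)}.
\]
\end{theorem}

\begin{proof}
Let $M=\max_i\mu^i_k(\B_r^c)$. From $\bp_{\theta^*}\le2(\sqrt{\bp_{\theta^*}}-\psi)^2+2\psi^2$ and Lemma~\ref{lem:cs}(a),
\[
\Prob(M>\varepsilon)\le4nkR^2+\frac2\varepsilon\int\psi^2M.
\]
For $\theta\in\B_r^c$ and $\theta'\in\B_R$ we have $\bar h(\theta,\theta')\ge r-R$. Thus Lemma~\ref{lem:cs}(b), Tonelli's theorem and Lemma~\ref{lem:int} give $\mu_0(\B_R)\int\psi^2M\le16\exp(-k(r-R)^2/2)$.
\end{proof}

\subsection{Concentration for a Compact Set of Hypotheses}

We now recover \cite[Theorem~2]{nou}. Let $\Theta\subset\mathbb{R}^d$ be compact, and let the models be continuous in $\theta$ for the Hellinger distance. Given radii $1=r_1\ge\dots\ge r_L=r$, the annuli $\mathcal F_l=\B_{r_l}\setminus\B_{r_{l+1}}$ partition $\B_r^c$. As in \cite{nou}, $K_l$ is the size of a maximal $(r_{l+1}/2)$-separated subset of $\mathcal F_l$ for $\bar h$. It is finite by compactness.

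The following are Assumptions 3 and 5 of \cite{nou}. We do not need Assumption 4 of that paper, which bounds the densities by one.

\begin{assumption}\label{as:aff}
For some $\alpha>0$, we have $\rho(P^i_\theta,P^i_{\theta'})>\alpha$ for all $i$, $\theta$ and $\theta'$.
\end{assumption}

\begin{assumption}\label{as:prior}
For all $C,r\in(0,1]$ there is an integer $K(C,r)$ such that $\mu_0(\B_{C/\sqrt k})\ge\exp(-kr^2/32)$ whenever $k\ge K(C,r)$.
\end{assumption}

Under Assumption~\ref{as:prior} the beliefs are defined almost surely. Indeed, a zero denominator forces $\psi=0$, which has probability at most $2nkR^2$ by Lemma~\ref{lem:cs}(a), and $R>0$ is arbitrary.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}, \ref{as:aff} and \ref{as:prior} hold, and let $\sigma\in(0,1)$ and $r\in(0,1]$. Set $\delta=1-\eta/n^2$, $\chi=\sum_{l=1}^{L-1}\exp(-r_{l+1}^2/16)$, $K=K\big(\sigma/(2\sqrt{2n}),r\big)$ and
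\[
N=\inf\Big\{t\ge1\ \Big|\ \exp\Big(\log\frac1\alpha\cdot\frac{4\log n}{1-\delta}\Big)\sum_{l=1}^{L-1}K_l\exp\Big(-\frac t{32}r_{l+1}^2\Big)<\frac\sigma2\Big\}.
\]
Then, for every $k\ge\max\{N,K\}$, with probability at least $1-\sigma$,
\[
\mu^i_{k+1}(\B_r)\ge1-\chi\exp\Big(-\frac k{16}r^2\Big)\qquad\text{for all }i.
\]
\end{theorem}

The statement in \cite{nou} also mentions radii $R_k\le\min\{\sigma/(2\sqrt{2kn}),r/4\}$. They affect the conclusion only by fixing $K$, through the requirement $\mu_0(\B_{R_k})\ge\exp(-kr^2/32)$ for $k\ge K$. The balls are nested, so every such $K$ is admissible above.

\begin{proof}
We may assume that $\B_r^c$ is nonempty. For $k\ge\max\{N,K\}$, put
\[
R=\frac{\sigma}{2\sqrt{2kn}},\qquad \varepsilon=\exp\Big(-\frac{kr^2}{16}\Big),\qquad u_l=\exp\Big(-\frac{kr_{l+1}^2}{32}\Big),\qquad \beta_k=\sum_{l=1}^{L-1}K_lu_l .
\]
The choice of $K$ gives $\varepsilon\mu_0(\B_R)\ge u_l^3$ for every $l$. The choice of $N$ gives $\beta_k<\sigma/2$, so $u_l<1/2$ whenever $\mathcal F_l$ is nonempty. We will show that the event $\mathcal E=\{\max_i\mu^i_k(\B_r^c)>\varepsilon\}$ satisfies
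\begin{equation}\label{eq:goal}
\Prob(\mathcal E)\le4nkR^2+\beta_k.
\end{equation}
The right side is less than $\sigma^2/2+\sigma/2<\sigma$. Since $\chi\ge\exp(-r^2/16)$, this bound at time $k+1$ proves the theorem.

\smallskip\noindent\emph{Two or more agents.} Let $\mathcal F_l$ be the innermost nonempty annulus and $s=r_{l+1}$, so that $\B_r=\B_s$. Keeping only this term in the definition of $N$ gives
\[
\frac{ks^2}{32}>\log2+\log\frac1\alpha\cdot\frac{4n^2\log n}{\eta}.
\]
Hence $ks^2>16$, and so $R\le1/\sqrt k\le s/4$. Any point of $\mathcal F_l$ shows that $s^2<1-\alpha\le\log(1/\alpha)$, so also $k\ge2n^2/\eta$. Theorem~\ref{thm:net} thus applies with radius $s$, and its last term is at most $32u_l^9/u_l^3\le u_l\le\beta_k$.

\smallskip\noindent\emph{One agent.} Here $q_\theta=\bp_\theta$ and $\tilde q_\theta=1$, and we argue as in \cite[proof of Theorem~4]{wal04}. Split each $\mathcal F_l$ into $K_l$ cells, each within distance $r_{l+1}/2$ of a center in $\mathcal F_l$. By concavity of the square root, any mixture of the distributions in a cell $F\subset\mathcal F_l$ is also within $r_{l+1}/2$ of that center. Its distance to $P_{\theta^*}$ is therefore at least $r_{l+1}/2$.

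Let $U_{F,t}=\int_F\prod_{\tau\le t}p_\theta(x_\tau)\,d\mu_0(\theta)$. As a function of $x_t$, this is $U_{F,t-1}$ times the density of such a mixture. Integrating out $x_k,\dots,x_1$ in turn gives
\[
\int\sqrt{\bp_{\theta^*}U_{F,k}}\le(1-r_{l+1}^2/4)^k\le u_l^8.
\]
On $\mathcal E$, Lemma~\ref{lem:cs}(b) gives $\sqrt{\varepsilon\mu_0(\B_R)}\,\psi\le\sum_F\sqrt{U_{F,k}}$. Using $\bp_{\theta^*}\le(\sqrt{\bp_{\theta^*}}-\psi)^2+2\psi\sqrt{\bp_{\theta^*}}$ and Lemma~\ref{lem:cs}(a), we obtain
\[
\Prob(\mathcal E)\le2kR^2+2\sum_lK_lu_l^{8-3/2}\le2kR^2+\beta_k.\qedhere
\]
\end{proof}

The proof in \cite{nou} estimates the failure probability for one agent at one time, and ends with the exponent $kr^2/32$. Theorem~\ref{thm:main} has the exponent $kr^2/16$ stated there and covers all agents at once. For $n\ge2$, the same substitution in Theorem~\ref{thm:net} with $s=r$ shows that $N$ can also be replaced by $\max\{2n^2/\eta,\ 32r^{-2}\log(2/\sigma)\}$, which involves neither $\alpha$ nor the covering.

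\subsection{Uniformity in Time}

The wording of \cite[Theorem~2]{nou} could also be read as promising a single event of probability $1-\sigma$ on which the bound holds for all $k\ge\max\{N,K\}$. That statement is false, for every network and any finite $N$ and $K$.

\begin{example}
Let $\Theta=[0,1/2]\cup\{1\}$ and $\theta^*=0$. For every agent, let $P_\theta$ be uniform on $[\theta,1+\theta]$ if $\theta\le1/2$, and let $P_1$ be uniform on $[0,2]$. The model is Hellinger continuous, its densities are at most one, and all affinities are at least $1/2$. Moreover, $\B_R=[0,R^2]$ for $R\le1/2$. Choose a prior with
\[
\mu_0(\{1\})=\frac12,\qquad \mu_0([0,y])=\exp\Big(-\frac1{y\log(1/y)}\Big)\quad\text{for }0<y\le\frac14.
\]
For each $C$ we have $\mu_0(\B_{C/\sqrt k})=\exp(-o(k))$, so all the assumptions of \cite{nou} hold.

The weights $w^i_e$ of agent $i$ sum to $k$, and its latest observation has weight one. Hence $q^i_1=2^{-k}$, while $q^i_\theta\le\mathbf 1\{\theta\le X^i_k\}$ for $\theta\le1/2$. By Eq.~\eqref{eq:belief},
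\[
\mu^i_k(\B_{1/2})\le2^{k+1}\mu_0([0,X^i_k]).
\]
By the second Borel--Cantelli lemma, almost surely $X^i_k\le1/(k\log k)$ for infinitely many $k$. At those times the right side is at most $2^{k+1}\exp(-(1-o(1))k)$. Thus $\liminf_k\mu^i_k(\B_{1/2})=0$ almost surely.
\end{example}

A thicker prior restores uniformity. The proof of Eq.~\eqref{eq:goal} used only $k\ge N$, $R\le1/\sqrt k$ and $\mu_0(\B_R)\ge\exp(-kr^2/32)$. Suppose the last inequality holds with $R=k^{-3/2}$ for all $k\ge k_0$, where $k_0\ge N$. Such a $k_0$ exists whenever $\mu_0(\B_R)$ is bounded below by a constant times a power of $R$. Summing Eq.~\eqref{eq:goal} then gives the bound of Theorem~\ref{thm:main} for all $i$ and all $k\ge k_0$ simultaneously, except with probability at most $\sum_{k>k_0}(4n/k^2+\beta_k)$. This tends to zero as $k_0$ grows.

\section{Conclusions}\label{sec:end}

Geometric averaging gives each agent a fractional power of the likelihood. Pairing it with the complementary power reduces belief concentration to a product integral. This proves the theorem of Nedi\'c, Olshevsky and Uribe and shows that, with two or more agents, exponential concentration needs no compactness, bounded densities or lower bound on affinities.

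We used that the data come from a distribution in the model. It would be useful to find an equally direct argument when the agents' models conflict and $\theta^*$ is only the best common fit.

\end{document}
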